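# Maximum Likelihood for Hidden Markov Models Without a Sieve

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov model with $N$ states is fitted by maximum likelihood to $n$ observations from a finite-valued stationary ergodic process. The transition matrix is unrestricted, and the likelihood uses a fixed begin-and-end state. We show that the fitted process converges weakly to the true one, almost surely, as $n$ and $N$ tend to infinity in any manner. No growth condition, penalty, positivity or mixing assumption is needed. For Bernoulli processes with finite information between past and future, and nonrandom $N\le n^{\alpha}$ with $\alpha<1/2$, convergence also holds in Ornstein's distance, in probability.

Two negative results concern the sieve estimators of Künsch, Geman and Kehagias, whose weak convergence was left open. Let $N$ grow slowly, one state at a time. In one dimension their estimator is inconsistent for a generic member of a class of processes satisfying their hypotheses. In every higher dimension it is inconsistent for some stationary ergodic (non-Gibbs) field.

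## 1 Introduction

Let $X$ be a finite-state Markov chain, or a nearest-neighbor Markov random field, and let $Y_t=f(X_t)$. Then $Y$ is a *hidden Markov model* (HMM). Künsch, Geman and Kehagias [11] showed that these models are weakly dense among stationary processes and fields, and proposed them as a general-purpose estimator: observe one large sample from an unknown law $\mu_o$, and maximize the likelihood over models with $N$ hidden states.

They proved consistency using a sieve. The transition probabilities (or potentials) are bounded, and $N$ grows at an unspecified rate that depends on $\mu_o$. The law $\mu_o$ must satisfy a positivity condition. The conclusion is that the relative entropy rate of $\mu_o$ with respect to the fitted law tends to zero. Whether the fitted law converges to $\mu_o$ was left open. Two examples show what is at issue.

**Example: Ignoring the Data.** List the finite-order Markov chains with positive rational transition probabilities. Given $N$ hidden states, place side by side as long an initial segment of the list as will fit, and add an exponentially small probability of jumping to a uniformly chosen state. As $N\to\infty$, the relative entropy rate of *every* stationary law with respect to this model tends to zero. So this kind of convergence does not show that anything has been learned. In particular, it does not show that speech or texture synthesized from the model will resemble the data. For that one needs at least weak convergence.

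**Example: Too Many States.** Fit $n$ fair coin tosses with $n^{3/4}$ hidden states. We shall see that the maximized likelihood is $2^{-n/3+o(n)}$, whereas the true probability is $2^{-n}$. The model has memorized a great deal of noise. A fitted Markov chain of high order reproduces the observed block frequencies by construction, but the likelihood equations of an HMM only match the frequencies of *pairs* of hidden states. There is no evident reason for the model to get the frequency of a longer word right.

Our main result (§2) is that it does. For every stationary ergodic process, unrestricted maximum likelihood is strongly consistent in the weak topology, provided only that $N\to\infty$. The number of states may depend on the data, and may exceed the sample size. We use the likelihood in which the chain starts from, and returns to, a fixed state. Exact maximization is not essential: it is enough to come within $o(n)$ of the maximal log-likelihood and then take one Baum re-estimation step. Under further conditions we obtain convergence in Ornstein's $\bar d$ distance.

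In §3 we show that the sieve can do harm. With the lower bound on transition probabilities used in [11], or any smaller positive bound, and with $N$ increasing slowly by unit steps, a generic binary process with conditional probabilities in $[1/4,3/4]$ is mistaken for fair coin tossing infinitely often. Thus weak convergence fails under the hypotheses of the one-dimensional theorem of [11].

We also show that the estimator of [11] can fail in every dimension $d\ge2$, by a different mechanism. The hidden states can be entirely occupied with carrying information along one axis, and the fit then discards a conspicuous local pattern along another. The field in this example is stationary and ergodic but not Gibbs. For Gibbs fields the question remains open.

**Related Work.** Consistency for a fixed, correctly specified HMM goes back to Baum and Petrie [2]; see Douc et al. [6] for a general version, and Douc and Moulines [5] for a fixed misspecified model. Kozdoba and Mannor [10] show that a fitted HMM recovers second moments of certain slowly switching sources.

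For growing models, the closest results are those of [11], of Moon and Weissman [13] on universal filtering, and of Lehéricy [12], who proves an oracle inequality for penalized likelihood under exponential mixing and forgetting. All three bound the allowed transition probabilities from below and measure the fit by relative entropy. Han, Jiang and Wu [8] give redundancy bounds when $N^2$ is at most of order $n$.

Other consistent estimators of an ergodic process are of course known. Ornstein and Weiss [15] give one that converges in $\bar d$ for every Bernoulli process. Our subject is the behavior of maximum likelihood itself, and the nearest analogue is the consistency of the unrestricted estimator of a mixing distribution, due to Kiefer and Wolfowitz [9]. Borrowed techniques are credited where they are used.

## 2 Consistency

### 2.1 Notation and Preliminaries

The observed process $Z$ takes values in $E=\{0,\dots,M-1\}$, $M\ge2$. Its law $\mu_o$ is stationary and ergodic, with entropy rate $h$. We write $z_1^n=(z_1,\dots,z_n)$ and $h_j=H(Z_0\mid Z_{-j}^{-1})$. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy.

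The hidden state space is $[N]=\{0,\dots,N-1\}$, $N\ge M$, and the hiding function is $f(x)=x\bmod M$, as in [11]. A chain with $R$ states and an arbitrary hiding function can be realized on a closed subset of $[MR]$, and any one state showing the letter $0$ can be given the name $0$. We use this without further comment.

Let $\mathcal T_N$ be the set of all stochastic matrices on $[N]$. For $m\in\mathcal T_N$, let $P_a$ be the law of the chain started at $a$, and put $Y_t=f(X_t)$. Let $\mu_m$ be the law of $Y$ when $X$ is stationary with marginal $\lim_T T^{-1}\sum_{t<T}m^t(0,\cdot)$.

A path $x$ is *admissible* if $x_0=x_{n+1}=0$ and $f(x_t)=z_t$ for $1\le t\le n$. The likelihood is
$$L_n(m)=P_0(Y_1^n=z_1^n,\ X_{n+1}=0)=\sum_{x\ \mathrm{admissible}}m(x),\qquad m(x)=\prod_{t=0}^n m(x_t,x_{t+1}).$$
The optimal cost per letter,
$$c_n(N)=-\frac1{n+1}\log\max_{m\in\mathcal T_N}L_n(m),$$
is nonnegative and nonincreasing in $N$.

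Suppose that $L_n(m)>0$, and let $q(x)=m(x)/L_n(m)$ be the posterior. Draw $x$ from $q$, extend it with period $n+1$, and apply a uniform random shift. This gives a stationary process $\xi$. The process $\zeta_t=f(\xi_t)$ is a random shift of the periodic extension of $0z_1\dots z_n$. Its law therefore converges weakly to $\mu_o$, almost surely.

The *Baum re-estimate* [3] of $m$ is
$$m^+(a,b)=\Pr(\xi_1=b\mid\xi_0=a).$$
Rows of states not visited by $\xi$ are left unchanged. The visited states form a closed irreducible class for $m^+$ containing $0$. Hence the hidden marginal in the definition of $\mu_{m^+}$ is the law of $\xi_0$.

By Jensen's inequality (cf. Neal and Hinton [14]),
$$\log L_n(m')\ge H(q)+(n+1)\,\mathbb E\log m'(\xi_0,\xi_1),\tag{1}$$
with equality at $m'=m$. The right side is maximal exactly when $m'$ agrees with $m^+$ on the visited rows. So every maximizer of $L_n$ satisfies $m^+=m$.

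Finally, let $\mathcal F_n$ be nonrandom finite families of measures on $E^n$, each measure having mass at most one. Markov's inequality and the Borel–Cantelli lemma give Barron's bound [1]: almost surely, for all large $n$,
$$\max_{\tilde\mu\in\mathcal F_n}\tilde\mu(z_1^n)\le n^2\,|\mathcal F_n|\,\mu_o(z_1^n).\tag{2}$$

### 2.2 Statement of Results

**Theorem 2.2.1** *Let $\mu_o$ be stationary and ergodic. For $\mu_o$-almost every $z$ the following holds. If $N_n\to\infty$, and $m_n\in\mathcal T_{N_n}$ satisfies*
$$\log L_n(m_n)\ge\max_{m\in\mathcal T_{N_n}}\log L_n(m)-o(n),$$
*then $\mu_{m_n^+}\to\mu_o$ weakly. In particular, if $m_n$ maximizes $L_n$ over $\mathcal T_{N_n}$, then $\mu_{m_n}\to\mu_o$ weakly.*

**Theorem 2.2.2** *Suppose in addition that $j(h_j-h)\to0$. Let $N_n\to\infty$ be nonrandom, with $N_n\le n^\alpha$ for some $\alpha<1/2$, and let $m_n$ maximize $L_n$ over $\mathcal T_{N_n}$. Then the entropy rate of $\mu_{m_n}$ tends to $h$ in probability. If $\mu_o$ is also a Bernoulli process (a stationary coding of an iid process), then $\bar d(\mu_{m_n},\mu_o)\to0$ in probability.*

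**Remarks.**

1. The null set in Theorem 2.2.1 does not depend on the sequence $N_n$, which may therefore be chosen after seeing the data.

2. The distance $\bar d$ is the least probability of disagreement at time $0$ among stationary couplings.

3. The information between past and future is $\sum_j(h_j-h)$. If it is finite then $j(h_j-h)\to0$, since the terms decrease.

### 2.3 Proofs

The argument has two parts. If a re-estimated model has the wrong block frequencies, then multiplying the number of states by a constant lowers the cost by a definite amount. On the other hand, for ergodic data, multiplying a large number of states by a constant has almost no effect on the cost, even when the model is overfitting.

**Proposition 2.3.1** *For every $z_1^n$, every $k\ge1$, and every $m\in\mathcal T_N$ with $L_n(m)>0$,*
$$D\big(\mathrm{law}(\zeta_1^k)\,\big\|\,\mu_{m^+}|_{E^k}\big)\le k\Big[-\frac{\log L_n(m)}{n+1}-c_n(M^{k+1}N)\Big].$$

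**Proof of Proposition 2.3.1.** By the equality case of (1),
$$\log L_n(m)\le H(q)-(n+1)H(\xi_1\mid\xi_0).$$
Split the states by replacing $x_t$ with $(x_t,z_{t-k}^{t-1})$, where $z_0=0$ and indices are read modulo $n+1$. This maps admissible paths injectively to admissible paths on $[M^{k+1}N]$, the common initial state being named $0$. Let $m'$ be the transition matrix of the split process $(\xi_t,\zeta_{t-k}^{t-1})$. Jensen's inequality, applied to the image of $q$, gives
$$\log L_n(m')\ge H(q)-(n+1)H(\xi_1\mid\xi_0,\zeta_{-k}^{-1}).$$
Hence $J=I(\xi_1;\zeta_{-k}^{-1}\mid\xi_0)$ is at most the bracket in the statement.

Let $X$ be the stationary chain defining $\mu_{m^+}$. Let $d_j$ be the relative entropy of $(\zeta_0^{j-1},\xi_j)$ with respect to $(Y_0^{j-1},X_j)$. Then $d_0=0$. For $j<k$, data processing and the chain rule give
$$d_{j+1}\le d_j+I(\xi_{j+1};\zeta_0^{j-1}\mid\xi_j)\le d_j+J.$$
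So $d_k\le kJ$. q.e.d.

Define the continuous function
$$\varphi(\alpha)=\begin{cases}1,&0\le\alpha\le1/2,\\(1-\alpha)/\alpha,&1/2\le\alpha\le1,\\0,&\alpha\ge1.\end{cases}$$

**Proposition 2.3.2** *Almost surely, $c_n(N)-h\,\varphi(\log N/\log n)\to0$ as $n$ and $N$ tend to infinity jointly.*

**Proof of Theorem 2.2.1.** Since $\varphi$ is uniformly continuous, Proposition 2.3.2 gives $c_n(N_n)-c_n(M^{k+1}N_n)\to0$ for each $k$. So the bound in Proposition 2.3.1 tends to zero. Now use Pinsker's inequality and the convergence of the law of $\zeta$ to $\mu_o$. q.e.d.

For the lower bound in Proposition 2.3.2 we replace a transition matrix by a sparse random one, in the manner of Maurey [16]. The following lemma controls one step of the chain.

**Lemma 2.3.1** *Let $p\ge1$, $0<\eta<1/2$ and $B=(N/\eta)^{1/p}$. Let $P$ be a probability on $[N]$, let $\hat P$ be the empirical law of $R$ independent draws from $P$, and put $\tilde P=(1-\eta)\hat P+\eta/N$. For every function $b\ge0$ on $[N]$,*
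$$\mathbb E\log\tilde P(b^p)\ge p\log P(b)-\eta',\qquad \eta'=-(p+1)\log(1-\eta)+\frac{B}{R\eta^2}\log\frac N\eta .$$

**Proof of Lemma 2.3.1.** We may assume that $P(b)=1$. If $\max b\ge B$, the uniform part alone gives $\tilde P(b^p)\ge1$.

Otherwise $\hat P(b)$ has mean $1$ and variance at most $B/R$. Outside an event of probability at most $B/(R\eta^2)$ we have $\hat P(b)\ge1-\eta$, and so $\tilde P(b^p)\ge(1-\eta)^{p+1}$ by convexity. On that event we still have $\tilde P(b^p)\ge\eta/N$, because $\max b\ge1$. q.e.d.

**Proof of Proposition 2.3.2.** By monotonicity in $N$ and continuity of $\varphi$, it suffices to prove three almost sure statements, with $\alpha$ rational:

i. $\limsup_n c_n(M^{j+1})\le h_j$ for each $j\ge1$;

ii. $\limsup_n c_n(\lfloor n^\alpha\rfloor)\le h\varphi(\alpha)$ for $1/2<\alpha<1$;

iii. $\liminf_n c_n(\lfloor n^\alpha\rfloor)\ge h\varphi(\alpha)$ for $0<\alpha<1$.

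For (i), take the last $j$ letters as the state and use the empirical transition frequencies. The cost is at most $H(\zeta_1\mid\zeta_{1-j}^0)$, which tends to $h_j$.

For (ii) we use a dictionary (cf. [20], [15]). Fix $\alpha'\in(1/2,\alpha)$ and $\delta>0$, and put $k=\lfloor\alpha'\log n/(h+\delta)\rfloor$. Call $w\in E^k$ *good* if $\mu_o(w)\ge e^{-k(h+\delta)}$. There are at most $n^{\alpha'}$ good words.

By the Shannon–McMillan–Breiman theorem, the event that $\mu_o(z_1^i)\ge e^{-i(h+\delta)}$ for all $i\ge i_0$ has probability tending to one as $i_0\to\infty$. The ergodic theorem then shows that only $o(n)$ of the words of length $k$ in $z_1^n$ are bad. Choosing a suitable offset, we can therefore cut $z_1^n$ into consecutive $k$-blocks, of which $o(n/k)$ are bad, with fewer than $2k$ letters left over.

Sort the blocks into classes, one for each good word and one for all the bad blocks. Divide each class into as few groups as possible of size at most $R=\lceil n^{1-\alpha'}\rceil$. There are at most $2n^{\alpha'}+1$ groups. Let the state at time $t$ consist of the group, the position within the block, and the letter $z_t$. Time $0$ and the leftover times get states of their own. For large $n$ all this fits into $\lfloor n^\alpha\rfloor$ states.

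Let each state move uniformly to the states that follow it somewhere on this closed path. There is one successor inside a good block, at most $M$ inside a bad block, and at most $R$ at the end of a block. The cost is thus at most $k^{-1}\log R+o(1)$, which tends to $(h+\delta)(1-\alpha')/\alpha'$. Let $\delta\downarrow0$ and $\alpha'\uparrow\alpha$.

For (iii), fix $\eta\in(0,1/2)$ and $p\ge1$ with $\alpha(1+1/p)<1$. Put $N=\lfloor n^\alpha\rfloor$, $k=\lceil\log^2n\rceil$ and $R=\lceil B\log^2n\rceil$. Given $m\in\mathcal T_N$, form matrices $\tilde m_1,\dots,\tilde m_k$ by applying the construction of Lemma 2.3.1 to every row of $m$, independently $k$ times.

Fix $w\in E^k$. Let $b_j(a)$ be the probability that the chain $m$, in state $a$ at time $j$, goes on to emit $w_{j+1}^k$. Let $\tilde b_j(a)$ be the same probability for the chain that uses $\tilde m_i$ at step $i$. We claim that
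$$\mathbb E\log\tilde b_j(a)\ge p\log b_j(a)-(k-j)\eta'.\tag{3}$$
This is clear for $j=k$. The vector $\tilde b_j$ is independent of $\tilde m_j$, and the logarithm of a sum of exponentials is convex. So (3) for $j$ implies
$$\mathbb E\big[\log\tilde b_{j-1}(a)\,\big|\,\tilde m_j\big]\ge\log\sum_c\tilde m_j(a,c)\,1_{\{f(c)=w_j\}}\,b_j(c)^p-(k-j)\eta'.$$
The lemma now gives (3) for $j-1$.

Let $\tilde\mu$ be the law on $E^n$ that generates consecutive $k$-blocks independently, each from $\tilde m_1,\dots,\tilde m_k$ with a uniform initial state, and generates the leftover letters uniformly. The likelihood $L_n(m)$ is at most the product, over the blocks of $z_1^n$, of $\max_a b_0(a)$. By (3), some realization of the draws satisfies
$$\log\tilde\mu(z_1^n)\ge p\log L_n(m)-n\eta'-\frac nk\log N-k\log M.$$

Whatever $m$ and $z$ may be, $\tilde\mu$ lies in a fixed family of at most $N^{kNR}=e^{o(n)}$ laws. By (2), the left side is at most $-nh+o(n)$. Therefore
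$$p\liminf_n c_n(N)\ge h+(p+1)\log(1-\eta).$$
Let $\eta\downarrow0$ and $1/p\uparrow\varphi(\alpha)$. q.e.d.

**Proof of Theorem 2.2.2.** Bernoulli processes are finitely determined: weak convergence of stationary laws to such a process, together with convergence of entropy, implies convergence in $\bar d$ (see [17], Chapter IV). Entropy is upper semicontinuous. By Theorem 2.2.1, it remains only to bound the entropy rate of $\mu_m$, $m=m_n$, from below. We may assume that $h>0$. Fix $\epsilon\in(0,h/2)$, and put $N=N_n$ and $k=\lceil\epsilon^{-1}\log N\rceil$.

Let $\mu^{(j)}$ be the Markov approximation to $\mu_o$ of order $j=\lfloor\log_MN\rfloor-2$. Realize it with a begin state and the words of length at most $j$ as states, and add a probability $1/n$ of returning to the begin state after each letter. This shows that $L_n(m)\ge\mu^{(j)}(z_1^n)/(en)$. The positive part of $\log(\mu_o/\mu^{(j)})(Z_1^n)$ has mean at most $n(h_j-h)+1=o(n/k)$. Hence
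$$\log L_n(m)\ge\log\mu_o(z_1^n)-o_P(n/k).\tag{4}$$

Round the entries of $m$ up to multiples of $n^{-3}$ and normalize the rows. The resulting matrix satisfies $\tilde m\ge(1-n^{-2})m$, and lies in a fixed set of size $e^{O(N^2\log n)}=e^{o(n/k)}$. Denote its path laws by $\tilde P_a$, and put
$$A=\{w\in E^k:\ \max_a\tilde P_a(Y_1^k=w)\ge e^{-k(h-2\epsilon)}\}.$$
Then $|A|\le Ne^{k(h-2\epsilon)}\le e^{k(h-\epsilon)}$.

For an offset $r<k$, let $w_i$ be the complete $k$-blocks following the times $t_i=r+ik$. Let $a_r$ be the fraction of these that lie in $A$. Let $\bar a_r$ be the average over $i$ of $\mathbb E_q\tilde P_{x_{t_i}}(Y_1^k\in A)$. We apply (2) to two families, each indexed by $(\tilde m,r)$.

In the first family the blocks are independent, with law $\frac12(\mathrm{Unif}(A)+\mu_o|_{E^k})$, and leftover letters are uniform. The log-probability of $z_1^n$ is at least
$$-nh+\epsilon na_r-\sum_i|\log\mu_o(w_i)+kh|-o(n).$$
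By the Shannon–McMillan theorem in $L^1$, the average over $r$ of the sum is $o_P(n)$. So (2) implies that the average of the $a_r$ tends to zero in probability.

In the second family, fix $s>0$, reweight $\tilde P_0$ by
$$\exp\sum_i\Big[s\big(\tilde P_{X_{t_i}}(Y_1^k\in A)-1_A(Y_{t_i+1}^{t_i+k})\big)-s^2/8\Big],$$
and take the image on $E^n$. Its mass is at most one by Hoeffding's lemma. By Jensen's inequality, the logarithm of its value at $z_1^n$ is at least
$$\log L_n(m)+(n/k)\big[s(\bar a_r-a_r)-s^2/8\big]-O(1).$$
Now (2) and (4) give $\max_r(\bar a_r-a_r)\le s/8+o_P(1)$. Since $s$ is arbitrary, the average of the $\bar a_r$ tends to zero in probability.

Because $m=m^+$, the law of $\xi_0$ is the hidden marginal of $\mu_m$. It follows that $\mu_m(A)\to0$ in probability. The entropy rate of $\mu_m$ is at least $k^{-1}H(Y_1^k\mid X_0)$, and by the definition of $A$ this is at least $h-2\epsilon-o_P(1)$. q.e.d.

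## 3 Inconsistency

### 3.1 Notation and Preliminaries

We recall the two estimators of [11], allowing weaker regularization.

For $d=1$, fix numbers $0<\tau_N\le e^{1-N}$. Let $\mathcal M_N$ be the set of $m\in\mathcal T_N$ with all entries at least $\tau_N$. The estimator maximizes $\mu_m(z_1^n)$ over $\mathcal M_N$.

For $d\ge2$, fix finite numbers $\beta_N\ge N-1$. A nearest-neighbor potential $\Psi=(\Psi_0,\dots,\Psi_d)$ on $[N]$ has a one-site term $\Psi_0$ and a pair term $\Psi_i$ for each unit vector $e_i$. Let $\mathcal P_N$ be the set of potentials with all values in $[-\beta_N,\beta_N]$. The estimator maximizes over $\mathcal P_N$ the probability that $f(X_t)=z_t$ throughout $V_n=\{-n,\dots,n\}^d$, under the Gibbs distribution on $V_n$ with an arbitrary fixed boundary configuration.

In both cases $ML_{N,n}$ denotes the set of maximizers. The choices in [11] are $\tau_N=e^{1-N}$ and $\beta_N=N-1$, since the index used there is one less than the number of states.

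For a stationary law $\sigma$ of $X$, with entropy per site $h(\sigma)$, put
$$\sigma(\Psi)=\mathbb E_\sigma\Big[\Psi_0(X_0)+\sum_i\Psi_i(X_0,X_{e_i})\Big],\qquad h(\sigma\mid\Psi)=F(\Psi)+\sigma(\Psi)-h(\sigma),$$
where $F$ is the pressure. By the variational principle (Georgii [7], Chapter 15), $h(\sigma\mid\Psi)\ge0$, with equality exactly on the set $\mathcal G_s(\Psi)$ of stationary Gibbs measures.

A positive stochastic matrix $Q$ is identified with the potential whose only nonzero term is $\Psi_1=-\log Q$. Its pressure is zero. When $d=1$ and $\pi$ is the law of $X_0$ under $\sigma$, the inequality $H(X_1^T\mid X_0)\ge Th(\sigma)$ gives
$$D\big(\sigma|_{[0,T]}\,\big\|\,P_\pi|_{[0,T]}\big)\le T\,h(\sigma\mid Q),\tag{5}$$
where $P_\pi$ is the law of the chain $Q$ started from $\pi$.

A *lift* of a stationary law $\rho$ of $Z$ is a stationary law $\lambda$ of $X$ under which $f(X)$ has law $\rho$. Define
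$$\mathcal L(\rho,\Psi)=h(\rho)+\min_{\lambda\text{ a lift of }\rho}h(\lambda\mid\Psi).$$
The minimum is attained, by compactness and semicontinuity. The following facts are standard.

**Lemma 3.1.1** *For fixed $N$, $\mathcal L$ is jointly continuous, and affine in $\rho$. If $\mu_o$ is ergodic then, almost surely, every limit point of $ML_{N,n}$ as $n\to\infty$ minimizes $\mathcal L(\mu_o,\cdot)$ over $\mathcal M_N$ or $\mathcal P_N$, respectively.*

**Proof of Lemma 3.1.1.** Let $B$ be a cube of side $b$. Let $\phi_b(\Psi,z)$ be $-b^{-d}$ times the log-probability of $z_B$ in the hidden model with free boundary. All errors below are uniform for bounded $\Psi$.

By the finite variational principle, $\mathbb E_\rho\phi_b$ is, up to $O(1/b)$, the minimum of
$$F(\Psi)+b^{-d}\big[\text{mean energy of }X_B-H(X_B\mid Z_B)\big]$$
over conditional laws of $X_B$ with $f(X_B)=Z_B$. Every lift satisfies $h(\lambda)-h(\rho)\le b^{-d}H(X_B\mid Z_B)$. Equality holds for the lift that uses the optimal conditional law independently on the cubes of a randomly shifted grid. Hence $\mathbb E_\rho\phi_b=\mathcal L(\rho,\Psi)+O(1/b)$, which proves the first assertion.

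Now cut the observation window into cubes and average over the shifts of the grid. The negative log-likelihood per site is within $O(1/b)+o(1)$ of the spatial average of $\phi_b$. By the ergodic theorem it converges to $\mathcal L(\mu_o,\Psi)$, uniformly on the compact parameter set. q.e.d.

### 3.2 Statement of Results

We say that a statement holds for *all slow sequences* if there is a sequence $\bar N_n\to\infty$ such that it holds whenever $N_n\uparrow\infty$, $N_{n+1}\le N_n+1$ and $N_n\le\bar N_n$.

Let $\mathcal K$ be the compact convex set of stationary binary laws whose conditional probabilities, given any finite past, lie in $[1/4,3/4]$. Its ergodic members satisfy the hypotheses of the one-dimensional consistency theorem of [11].

**Theorem 3.2.1** *Let $d=1$ and $M=2$. There is a residual set of $\mu_o\in\mathcal K$, each ergodic and different from fair coin tossing, with the following property. For all slow sequences, almost surely, there is a subsequence of sample sizes along which $\mu_m$ converges weakly to fair coin tossing, uniformly over $m\in ML_{N_n,n}$.*

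**Theorem 3.2.2** *Let $d\ge2$ and $M=4$, and write the observed field as a pair $(W,U)$ of binary fields. There is a stationary ergodic $\mu_o$, with $\mu_o(W_0=W_{2e_2})=0$, having the following property. For all slow sequences, almost surely, there are infinitely many $n$ such that*
$$\nu(W_0=W_{2e_2})>1/3\qquad\text{for all }\Psi\in ML_{N_n,n}\text{ and all }\nu\in\mathcal G_s(\Psi).$$

**Remarks.**

1. In one dimension a single re-estimation step repairs the estimator of [11]. Let $\tau=e^{1-N}$ and $m\in ML_{N,n}$, and let $m^*$ maximize $L_n$. Comparison with the matrix having entries $(1-N\tau)m^*(a,b)+\tau$ gives
$$L_n(m)\ge\tau^2\mu_m(z_1^n)\ge\tau^3(1-N\tau)^nL_n(m^*).$$
By Theorem 2.2.1, $\mu_{m^+}$ is consistent for every ergodic $\mu_o$ whenever $N_n\to\infty$ and $N_n=o(n)$.

2. In Theorem 3.2.2 every stationary Gibbs measure of the fitted potential is wrong, so no choice among them helps.

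For both theorems it suffices to find $N^{(1)}<N^{(2)}<\cdots$ such that, for each $k$, the estimator with $N^{(k)}$ states almost surely behaves as stated for all large $n$. Indeed, choose $n_k$ increasing so that this behavior holds for all $n\ge n_k$ with probability at least $1-2^{-k}$. Take $\bar N_n<N^{(k)}$ for $n<n_k$. A slow sequence passes through all but finitely many of the $N^{(k)}$, and the Borel–Cantelli lemma applies. By Lemma 3.1.1, we are left to study the minimizers of $\mathcal L$.

### 3.3 Proof for Processes

The lower bound on the entries forces the chain to jump occasionally to a uniformly chosen state. If the true regimes last much longer than the time between jumps, the model occupies each regime in proportion to the number of states assigned to it. A rare regime that needs many states can then dominate the model.

**Proposition 3.3.1** *Let $\rho_0\in\mathcal K$ be Markov of order $j\ge1$, with nonuniform marginal on $E^k$, and let $0<\delta<1$. For $1\le i\le K$ let $\rho_i$ be iid with $\Pr(Z_0=1)=\frac12+iK^{-2}$. Put*
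$$N=2^j+2K,\qquad\rho=\sum_{i=0}^Kw_i\rho_i,\qquad w_0=1-\delta,\quad w_i=\delta/K\ \ (i\ge1).$$
*If $m$ minimizes $\mathcal L(\rho,\cdot)$ over $\mathcal M_N$, then the marginal of $\mu_m$ on $E^k$ tends to the uniform law as $K\to\infty$.*

**Proof of Theorem 3.2.1.** Let $O_k$ be the set of $\rho\in\mathcal K$ for which there is an $N\ge k$ such that every minimizer has $k$-marginal at total variation distance less than $1/k$ from uniform. This set is open by Lemma 3.1.1 and compactness.

Finite-order Markov laws other than coin tossing are dense in $\mathcal K$. Applying the proposition with small $\delta$, and with a larger $k$ if necessary, shows that $O_k$ is dense. The ergodic laws other than coin tossing also form a dense $G_\delta$ in $\mathcal K$. Intersect this set with all the $O_k$. q.e.d.

**Proof of Proposition 3.3.1.** Put $\tau=\tau_N$ and $\gamma=N\tau$. Every matrix in $\mathcal M_N$ has entries $(1-\gamma)m'(a,b)+\tau$ with $m'\in\mathcal T_N$. So the chain follows $m'$, except that with probability $\gamma$ at each step it is *reset* to a uniform state. Write $P$ and $P'$ for the path laws of $m$ and $m'$.

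Let $\lambda_i$ be an optimal lift of $\rho_i$ for $m$, let $\pi_i$ be its one-site law, and put $\Delta_i=h(\lambda_i\mid m)$. There are exactly enough states for a block diagonal matrix that realizes all the $\rho_i$. Comparison with that choice of $m'$ gives
$$\sum_iw_i\Delta_i\le-\log(1-\gamma).\tag{6}$$

Put $\ell=\lceil\log^6(1/\tau)\rceil$. Say that a word of length $\ell$ has *type $i$* if each of its $k$-block frequencies is within $2^{-k}K^{-2}/3$ of the corresponding probability under $\rho_i$. For large $K$ the types are disjoint. By Hoeffding's inequality and its version for the fixed chain $\rho_0$, a word drawn from $\rho_i$ fails to have type $i$ with probability at most $C_1e^{-c_1\ell K^{-4}}\le\tau^2$. All error terms below are uniform in $i$.

By (6), $\ell\Delta_i\to0$. So (5) gives $P_{\pi_i}(Y_1^\ell\text{ has type }i)\to1$. Each letter has probability at least $1/4$ under $\pi_i$. Thus for each $i\ge1$ there are two states, one for each letter, from which $Y_1^\ell$ has type $i$ with probability $1-o(1)$. These $2K$ states are distinct, and only $2^j$ states remain. Consequently
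$$\max_{0\le i\le K}P_{\mathrm{unif}}(Y_1^\ell\text{ has type }i)\to0.\tag{7}$$

Fix $C>0$ and put $T=\lfloor C/\gamma\rfloor$. Let $G_i$ be the event that every word of length $\ell$ in $Y_1^T$ has type $i$. Then $\rho_i(G_i^c)\le T\tau^2\to0$. By (5) and data processing,
$$-\log P_{\pi_i}(G_i)\le(1+o(1))T\Delta_i+o(1).$$
Averaging, and using (6) and Jensen's inequality, we obtain
$$\sum_iw_iP_{\pi_i}(G_i)\ge e^{-C}-o(1).$$

On the other hand, if the first reset occurs by time $T-\ell$, then $G_i$ has conditional probability $o(1)$ by (7). A reset in the last $\ell$ steps has probability at most $\ell\gamma\to0$. So
$$P_{\pi_i}(G_i)\le e^{-C}P'_{\pi_i}(G_i)+o(1).$$
Together these bounds show that $\sum_iw_iP'_{\pi_i}(G_i)\to1$.

Since $\delta$ is fixed, for all but $o(K)$ indices $i\ge1$ there are two states $a$ with $P'_a(G_i)=1-o(1)$. These states are distinct. Hence $P'_{\mathrm{unif}}(\bigcup_{i\ge1}G_i)\to1$.

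In the stationary chain $m$, the time since the last reset is geometric with parameter $\gamma$. Therefore
$$\mu_m(Y_1^\ell\text{ has some type }i\ge1)\ge(1-\gamma)^\ell\big(1-(1-\gamma)^{T-\ell}\big)(1-o(1)).$$
The right side tends to $1-e^{-C}$, and $C$ is arbitrary. Words of type $i\ge1$ have $k$-block frequencies within $o(1)$ of uniform. Taking expectations completes the proof. q.e.d.

### 3.4 Proof for Fields

Call a line parallel to $e_1$ a *row*. Given a probability $\omega$ on $[1/4,3/4]$, define a law $\rho_\omega$ for $Z=(W,U)$ as follows.

- The rows receive iid *labels* $\theta$ with law $\omega$. Given the labels, $U$ consists of independent stationary binary Markov chains, one on each row, which change value with probability $\theta$ at each step.
- Independently, $W_t=v(S+t_2+\dots+t_d)$, where $v$ is the periodic sequence $0,0,1,1,\dots$ and $S$ is uniform modulo $4$.

This law is stationary and depends continuously on $\omega$. Under the shift by $e_2$ it is the product of an iid system and a periodic orbit, so it is ergodic. We have $W_0\ne W_{2e_2}$, although $(W_0,W_{e_i})$ is uniform for every $i\ge2$. The labels are almost surely functions of $Z$.

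**Proposition 3.4.1** *Let $N=4K$, and let $\omega$ be uniform on $K$ points at mutual distance at least $K^{-2}$. If $K$ exceeds a constant depending only on $d$, then $\nu(W_0=W_{2e_2})>1/3$ for every minimizer $\Psi$ of $\mathcal L(\rho_\omega,\cdot)$ over $\mathcal P_N$ and every $\nu\in\mathcal G_s(\Psi)$.*

**Proof of Theorem 3.2.2.** For each $N$, the set of $\omega$ satisfying the conclusion of the proposition is open. This follows from Lemma 3.1.1, compactness, and the fact that $\{(\Psi,\nu):\nu\in\mathcal G_s(\Psi)\}$ is closed. For each $k$, the laws $\omega$ in the proposition with $K\ge k$ are dense. By Baire's theorem, some $\omega$ satisfies the conclusion for infinitely many $N$. Take $\mu_o=\rho_\omega$. q.e.d.

The reason for the proposition is that a state has exactly enough room for a letter and a label. Transmitting the labels improves the likelihood per site, while enforcing the pattern of $W$ is worth almost nothing. We must show that the optimal interaction between rows is too weak to enforce that pattern.

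**Proof of Proposition 3.4.1.** Put $\beta=\beta_N$ and $\tau=e^{-2\beta}$. Write $A\lesssim B$ if $A\le\beta^cB$ for large $K$, with $c$ depending only on $d$. Let $\rho=\rho_\omega$. Choose a lift $\lambda$ so that $(\lambda,\Psi)$ minimizes $h(\lambda\mid\Psi)$ jointly.

Any identification of the states with pairs (label, letter), compatible with $f$, gives a *natural lift* $\lambda^0$: the state $X_t^0$ is the label of the row together with $Z_t$. Along a row, $X^0$ has a transition matrix $Q^0$ consisting of $2\times2$ diagonal blocks. For $i\ge2$, the pair $(X^0_0,X^0_{e_i})$ is uniform on $[N]^2$.

Consider the potential with $\Psi_1=-\beta-\log Q^0$ within blocks, $\Psi_1=\beta$ elsewhere, and no other terms. It lies in $\mathcal P_N$, and $h(\lambda^0\mid\cdot)$ takes there the value $\log(1+(N-2)\tau)$. So
$$h(\lambda\mid\Psi)\le N\tau.\tag{8}$$

Let $\kappa$ be the maximum, over $i\ge2$, of the $\ell^1$ distance between the $\lambda$-law of $(X_0,X_{e_i})$ and the uniform law.

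*Step 1: $\kappa\lesssim\tau^{1/2}$.* We count the information passing through a cut (cf. [19]). Let $\mathbf X_j$ be the restriction of $X$ to the hyperplane $t_1=j$. Let $\bar H$ and $\bar I$ denote entropy and information per row under $\lambda$.

For a large cube of rows, form the stationary Markov chain in direction $e_1$ whose two-time law agrees with $\lambda$. Use independent copies on a randomly shifted tiling of the rows by such cubes. As the cubes grow, the energy of this field tends to $\lambda(\Psi)$ and its entropy tends to $\bar H(\mathbf X_1\mid\mathbf X_0)$. Since $h(\cdot\mid\Psi)\ge0$, (8) gives
$$\bar H(\mathbf X_1\mid\mathbf X_0)-h(\lambda)\le N\tau.$$

Put $\ell=\lceil\beta^6\rceil$. Estimate each label from the frequency of changes of $U$ on $[1,\ell]$, and again on $[-\ell,-1]$. Call the estimates $\theta^+$ and $\theta^-$. By Hoeffding's inequality, each is wrong with probability at most $\tau^2$. Fano's inequality and the chain rule give
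$$\begin{aligned}\bar H(\theta\mid\mathbf X_0)&\le\bar H(\theta\mid\theta^+)+\bar H(\theta^+\mid\theta^-)+\bar I(\mathbf X_1^\ell;\mathbf X_{-\ell}^{-1}\mid\mathbf X_0)\\&\le\tau+\ell\,\big[\bar H(\mathbf X_1\mid\mathbf X_0)-h(\lambda)\big].\end{aligned}\tag{9}$$
This is $\lesssim\tau$.

The labels and the values of $U$ on the hyperplane have joint entropy $\log2K$ per row. Hence $\log2K-\bar H(\mathbf X_0)\lesssim\tau$. The field $W$ has only four realizations, so tiling the hyperplane by dominoes gives, for $i\ge2$,
$$2\bar H(\mathbf X_0)\le H(X_0,X_{e_i}\mid W_0,W_{e_i})=H(X_0,X_{e_i})-\log4.$$
Thus $2\log N-H(X_0,X_{e_i})\lesssim\tau$, and Pinsker's inequality applies.

*Step 2: comparison with independent rows.* By Sinkhorn's theorem [18], there are positive vectors $x,y$ such that
$$Q_{ab}=x_ae^{-\Psi_1(a,b)}y_b$$
is doubly stochastic. Since $1/x_a=\sum_be^{-\Psi_1(a,b)}y_b$, the oscillation of $\log x$ is at most $2\beta$. The same holds for $\log y$.

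Take $-\log x_a$ as one-site term and $-\log y_a$ as pair term in direction $e_2$, each centered by a constant. Keep $\Psi_1$, and set any other terms to zero. This gives a potential $\Psi^Q\in\mathcal P_N$ with $h(\sigma\mid\Psi^Q)=h(\sigma\mid Q)$ for every stationary $\sigma$.

The difference $\Psi-\Psi^Q$ has no term in direction $e_1$. Move the additive parts of its pair terms into the one-site term, and remove constants. We obtain
$$h(\sigma\mid\Psi)=h(\sigma\mid Q)+\sigma(\chi)+\Lambda\qquad\text{for all stationary }\sigma.\tag{10}$$
Here $\Lambda$ is a constant and $\chi=(\chi_0,0,\chi_2,\dots,\chi_d)$. The function $\chi_0$ sums to zero, and each $\chi_i$ has zero row and column sums. The largest absolute value $\|\chi\|$ is at most $C_d\beta$.

Taking for $\sigma$ independent stationary $Q$-chains on the rows shows that $\Lambda\ge0$. Also $|\lambda(\chi)|\le d\kappa\|\chi\|$. The optimality of $\Psi$ against $\Psi^Q$, and (8), now give
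$$\Lambda\le d\kappa\|\chi\|,\qquad h(\lambda\mid Q)\le\eta:=N\tau+d\kappa\|\chi\|.\tag{11}$$
So far we know that $\eta\lesssim\tau^{1/2}$.

*Step 3: the form of $Q$.* Let $\lambda_1$ be the law of one row of $X$, with one-site law $\pi$ and two-site law $J$. Since $h(\lambda)\le h(\lambda_1)$,
$$\eta\ge h(\lambda_1\mid Q)=\big[H(X_{e_1}\mid X_0)-h(\lambda_1)\big]+D(J\,\|\,\pi\otimes Q).$$
Both terms are nonnegative. The argument for (9), applied to one row, gives $H(\theta\mid X_0)\lesssim\eta$. So some function $g$ has error probability
$$p:=\lambda(g(X_0)\ne\theta)\lesssim\eta.$$

The pair $(\theta,Z_0)$ is uniform on $N$ values and $p<1/N$. Hence $a\mapsto(g(a),f(a))$ is onto, and therefore bijective. From now on we use this identification to define $\lambda^0$ and $Q^0$. Then $\lambda(X_0\ne X_0^0)=p$, and so $\kappa\le4p$.

The law $J$ is within $2p$ in total variation of the corresponding law for $X^0$, and $|\pi_a-1/N|\le p$. The triangle inequality for the Hellinger distance gives
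$$\Big(\sqrt{Q_{ab}}-\sqrt{Q^0_{ab}}\Big)^2\lesssim\eta\qquad\text{for all }a,b.\tag{12}$$
In particular, the entries of $Q$ within blocks, including the diagonal entries, are at least $1/5$.

*Step 4: $\|\chi\|\lesssim\kappa$.* Let $R$ be doubly stochastic with diagonal entries at least $1/25$. Let $u$ be a function with sum zero and $\|u\|\le1/100$. The matrix
$$R'=I+\mathrm{diag}(1-u)^{-1}(R-I)$$
is stochastic, with stationary law proportional to $1-u$. Its entries satisfy $|R'_{ab}/R_{ab}-1|\le25\|u\|$. So the stationary chain $R'$ has relative entropy rate at most $625\|u\|^2$ with respect to $R$.

Put $s=\beta^{-4}$. If $\|\chi\|$ is attained by $\chi_0$, run this chain independently on each row, with $R=Q$ and $u=s\chi_0$. If it is attained by $\chi_i$, pair off the rows in direction $e_i$ with random parity. Run the chain independently on each pair, with $R=Q\otimes Q$ and $u=s\chi_i$.

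In either case the centering of $\chi$ shows that the resulting field $\sigma$ satisfies
$$-\sigma(\chi)\ge\frac{s}{2N^2}\|\chi\|^2-ds^2\|\chi\|^3,\qquad h(\sigma\mid Q)\le625s^2\|\chi\|^2.$$
The left side of (10) is nonnegative, so $\|\chi\|^2\lesssim\Lambda$. By (11), $\|\chi\|\lesssim\kappa$.

It follows that $\eta\lesssim\tau$. Returning to Step 3, we find that $p$, $\kappa$, $\|\chi\|$ and the entries of $Q$ outside the blocks are all $\lesssim\tau$. The bound on $\Psi_1$ also gives
$$Q_{ab}Q_{ba}\ge e^{-4\beta}Q_{aa}Q_{bb}\ge\tau^2/25.$$
Therefore
$$\tau\lesssim Q_{ab}\qquad\text{for all }a,b.\tag{13}$$

*Step 5: $p\lesssim\tau^{3/2}$.* A wrong label requires two rare transitions, one to enter it and one to leave it. We exploit this with a fractional moment bound, as in [4].

By optimality of $\lambda$, by (10), and because $\lambda^0(\chi)=0$,
$$h(\lambda\mid Q)-h(\lambda^0\mid Q)\le d\kappa\|\chi\|\lesssim\tau^2.$$
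The field $\lambda^0$ has the same entropy per site as its one-row law $\lambda_1^0$. Hence
$$h(\lambda_1\mid Q)-h(\lambda_1^0\mid Q)\lesssim\tau^2.\tag{14}$$

On one row, with true label $\theta$, define
$$S_T=\sum_{\vartheta_0,\dots,\vartheta_T}\ \prod_{t=1}^T\frac{Q\big((\vartheta_{t-1},Z_{t-1}),(\vartheta_t,Z_t)\big)}{Q(X^0_{t-1},X^0_t)}\,\exp\big(N^{-5}1_{\{\vartheta_t\ne\theta\}}\big),$$
where the sum is over sequences of labels. Apply Jensen's inequality with the conditional law of $X_0^T$ given $(\theta,Z_0^T)$ under $\lambda_1$. Since $H(X_0^T\mid\theta,Z_0^T)=T[h(\lambda_1)-h(\lambda_1^0)]+o(T)$, this gives
$$\liminf_T T^{-1}\,\mathbb E\log S_T\ge N^{-5}p-\big[h(\lambda_1\mid Q)-h(\lambda_1^0\mid Q)\big].\tag{15}$$

For an upper bound, condition on $\theta$. We have $\mathbb E\log S_T\le\frac43\log\mathbb E S_T^{3/4}$, and $S_T^{3/4}$ is at most the sum of the $3/4$ powers of the terms. Fix a sequence of labels, and consider the conditional mean, given $Z_0^{t-1}$, of the $3/4$ power of the $t$-th factor.

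- If $\vartheta_{t-1}=\vartheta_t=\theta$, it equals $1$.
- If $\vartheta_{t-1}\ne\vartheta_t$, it is at most a number $b\lesssim\tau^{3/4}$.
- If $\vartheta_{t-1}=\vartheta_t=\vartheta\ne\theta$, it is at most $1-N^{-5}$. This follows from (12) and the bound
$$\vartheta^{3/4}\theta^{1/4}+(1-\vartheta)^{3/4}(1-\theta)^{1/4}\le1-c(\theta-\vartheta)^2\le1-cK^{-4}.$$

Form the $K\times K$ matrix of these bounds. Apply it to the vector with entry $1$ at $\theta$ and $2N^5b$ elsewhere. Since $Kb\le N^{-5}/2$, this shows that its spectral radius is at most $1+2KN^5b^2$. So the left side of (15) is $\lesssim\tau^{3/2}$. With (14), we obtain $p\lesssim\tau^{3/2}$.

*Step 6: conclusion.* We now have $\|\chi\|\lesssim\kappa\le4p\lesssim\tau^{3/2}$. Let $\nu\in\mathcal G_s(\Psi)$. By (10),
$$h(\nu\mid Q)\le d\|\chi\|\lesssim\tau^{3/2}.$$

Let $\nu_2$ be the joint law of the rows through $0$ and $2e_2$. Translates of this pair of rows tile the lattice, so $h(\nu_2\mid Q\otimes Q)\le2h(\nu\mid Q)$.

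Apply (5) with $T=\lceil\tau^{-5/4}\rceil$. On $[0,T]$, the law $\nu_2$ is within $o(1)$ in total variation of a chain with matrix $Q\otimes Q$. By (13) and Doeblin's bound, that chain is within $o(1)$ of uniform at time $T$. Since $\nu$ is stationary, the law of $(X_0,X_{2e_2})$ is within $o(1)$ of uniform. Hence $\nu(W_0=W_{2e_2})=\frac12+o(1)$ as $K\to\infty$. q.e.d.
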